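\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HHH}{\boldsymbol{\mathcal{H}}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
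\newcommand{\menge}[2]{\bigl\{#1\bigm| #2\bigr\}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cran}{\overline{ran}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cdom}{\overline{dom}}
\DeclareMathOperator{\cspan}{\overline{span}}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Br\'ezis--Haraux Formula and Resonance\\
in Monotone Evolution Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We attach to every maximally monotone operator $A$ on a real Hilbert
space a linear almost periodic isometry group and a closed convex set.
We prove that these determine the solutions of $u'+Au\ni f$ up to
$o(t)$, uniformly over all forcing terms with values in a compact set.
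No potential, growth, compactness, or $3^*$-monotonicity assumption is
made on $A$. We deduce a formula for the closure of the range of
$d/dt+A$ on periodic functions. The relative interior of this range is
found as well when $A$ is semicoercive, which is automatic in finite
dimension. In particular, in a separable space, the Br\'ezis--Haraux
formula for the closure of the range holds for every $A$ and all but
countably many periods.

\medskip\noindent
\textbf{Keywords.} maximally monotone operator; range; periodic
solution; resonance; Fredholm alternative.

\medskip\noindent
\textbf{2020 Mathematics Subject Classification.} 47H05; 47H20; 34G25;
34C25.
\end{abstract}

According to the theorem of Br\'ezis and Haraux \cite{BH}, the range of
a maximally monotone sum of two $3^*$-monotone operators has the same
closure and the same interior as the sum of their ranges. B\`ui
\cite{Bui} traced this theorem and many of its descendants back to a
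single lemma of \cite{BH}. He also recalled that the formula can fail
when one summand is a rotation of the plane \cite[Example~10]{Bui}. The
purpose of such range formulas is to decide which equations can be
solved, and a basic case is
\begin{equation}
\label{e:1}
u'(t)+Au(t)\ni f(t),
\end{equation}
where $A$ is maximally monotone. The derivatives of $T$-periodic
functions are the $T$-periodic functions with zero mean. The
Br\'ezis--Haraux formula for $d/dt+A$ therefore predicts that, up to
closure and interior,
\begin{equation}
\label{e:2}
\text{\eqref{e:1} has a $T$-periodic solution}
\quad\Longleftrightarrow\quad
\frac1T\int_0^Tf\in\ran A.
\end{equation}
This criterion is classical for subdifferentials \cite{Haraux,Bostan}.
For a rotation it can fail, because of resonance. The sharp criteria at
resonance that we know of, such as those of \cite{BN,FL,LL}, concern
equations with a linear part that is given in advance. For a general
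$A$, the linear growth of $u$ is known when $f$ is constant
\cite{Pazy,Reich}. Ergodic theorems for nonexpansive maps \cite{KM}
apply to stationary $f$, but do not compute the rate of growth from $A$
and $f$.

In this paper we show that every maximally monotone operator has a
canonical linear part, which accounts for all resonance of linear growth.
From the graph of $A$ we construct a closed vector subspace $E$, a group
$(U_t)_{t\in\RR}$ of linear isometries of $E$ with pure point spectrum,
and a closed convex set $K\subset E$. Our main result
(Theorem~\ref{t:1}) states that, for every $f$ with relatively compact
range,
\begin{equation}
\label{e:3}
u(t)=U_t\zeta(t)+o(t),\quad\text{where}\quad
\zeta'(t)+\partial\sigma_K(\zeta(t))\ni U_{-t}P_Ef(t)
\end{equation}
and $\sigma_K$ is the support function of $K$. At large scale,
\eqref{e:1} is thus a system of harmonic oscillators with dry friction.
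From this we derive the exact linear growth of the solutions under
periodic, almost periodic, and stationary forcing (Corollary~\ref{c:1})
and a Fredholm alternative for the periodic problem (Theorem~\ref{t:2}).
We also find the periods for which \eqref{e:2} is correct
(Corollary~\ref{c:2}): in $\RR^n$, the exceptions form at most $n/2$
arithmetic progressions, whatever $A$ may be. The same method gives a
sharp boundedness criterion for almost periodic forcing
(Theorem~\ref{t:3}).

Our standing assumption is that
\begin{equation}
\text{$\HH$ is a real Hilbert space and
$A\colon\HH\to2^{\HH}$ is maximally monotone.}
\end{equation}
Unexplained notation is that of \cite{BC}. In particular, $P_C$ is the
projector onto a nonempty closed convex set $C$, and $A$ is
\emph{$3^*$-monotone} if
\begin{equation}
\label{e:bh}
\inf_{(x,a)\in\gra A}\scal{x-z}{a-w}>-\infty
\end{equation}
for every $(z,w)\in\dom A\times\ran A$. Recall that $\cran A$ and
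$\cdom A$ are convex.

\begin{notation}
As in \cite{Bui}, $\rint C$ is the interior of a set $C$ in its closed
affine hull, and $C\simeq D$ means that $\overline C=\overline D$ and
$\rint C=\rint D$. A \emph{trigonometric polynomial} is a finite sum of
functions $t\mapsto\cos(\lambda t)p+\sin(\lambda t)q$, with arbitrary
frequencies $\lambda\geq0$. A function is \emph{almost periodic} if it is
a uniform limit on $\RR$ of trigonometric polynomials. The mean value of
such a function $\varphi$ is denoted by $\MM\varphi$ or
$\MM_s\varphi(s)$.
\end{notation}

We use two classical properties of almost periodic functions \cite{AP}.
A bounded continuous function is almost periodic if and only if its
translates form a relatively compact set for the uniform norm (Bochner's
criterion). Moreover, an almost periodic function $\varphi$ is a uniform
limit of Bochner--Fej\'er polynomials
\begin{equation}
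\label{e:bf}
\kappa\star\varphi\colon t\mapsto\MM_s\bigl(\kappa(t-s)\varphi(s)\bigr),
\end{equation}
where $\kappa$ is a nonnegative trigonometric polynomial with
$\MM\kappa=1$.

By a \emph{solution} of \eqref{e:1} we mean a weak solution in the sense
of \cite{Brezis}.

\begin{fact}[{\cite[Chapitre~III]{Brezis}}]
\label{f:1}
For every locally integrable $f$ and every $x\in\cdom A$, \eqref{e:1}
has a unique solution $u$ with $u(0)=x$. In addition:
\begin{enumerate}
\item\label{f:1i}
If $u$ and $v$ are solutions with forcing terms $f$ and $h$, and
$s\leq t$, then
\begin{align}
\norm{u(t)-v(t)}&\leq\norm{u(s)-v(s)}+\int_s^t\norm{f-h},
\label{e:l1}\\
\norm{u(t)-v(t)}^2&\leq\norm{u(s)-v(s)}^2+2\int_s^t\scal{f-h}{u-v}.
\label{e:l2}
\end{align}
For the operator $A+\varepsilon\Id$, where $\varepsilon>0$, the
right-hand side of \eqref{e:l1} can be replaced by
$e^{-\varepsilon(t-s)}\norm{u(s)-v(s)}
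+\int_s^te^{-\varepsilon(t-r)}\norm{f(r)-h(r)}\,dr$.
\item
If $f$ is a step function on a compact interval and the initial value
lies in $\dom A$, then $u$ is Lipschitzian and satisfies \eqref{e:1}
a.e. We call such a solution \emph{regular}.
\item\label{f:1iii}
If $A=\partial\varphi$ for a proper lower semicontinuous convex function
$\varphi$, $f\in L^2(0,1;\HH)$, and $u(0)\in\dom\varphi$, then $u$ lies
in $W^{1,2}(0,1;\HH)$ and satisfies \eqref{e:1} a.e., $\varphi\circ u$
is absolutely continuous on $[0,1]$, and
$\norm{u'}^2+(\varphi\circ u)'=\scal{f}{u'}$ a.e.
\end{enumerate}
\end{fact}

The construction starts from a sign condition on the half-spaces that
contain $\gra A$. It comes from the fact that the Fitzpatrick function
majorizes the scalar product \cite{Fitz}.

\begin{lemma}
\label{l:1}
Let $y\in\HH$, $q\in\HH$, and $\rho\in\RR$ be such that
$\scal{a}{y}-\scal{x}{q}\leq\rho$ for every $(x,a)\in\gra A$. Then
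$\scal{y}{q}\geq0$. If $\scal{y}{q}=0$, then
$\scal{w}{y}-\scal{z}{q}\leq\rho$ for every $(z,w)$ satisfying
\eqref{e:bh}.
\end{lemma}
\begin{proof}
Let $(z,w)$ satisfy \eqref{e:bh}, as every point of $\gra A$ does, and
let $\mu$ be the infimum in \eqref{e:bh}. For every $s>0$, maximality
gives
\begin{equation}
0\geq\inf_{(x,a)\in\gra A}\scal{x-z-sy}{a-w+sq}
\geq\mu+s\bigl(\scal{w}{y}-\scal{z}{q}-\rho\bigr)-s^2\scal{y}{q}.
\end{equation}
Both claims follow by letting $s\to+\infty$.
\end{proof}

We now let the half-space move with time.

\begin{definition}
\label{d:1}
A \emph{mode} of $A$ is a pair of trigonometric polynomials
$y\colon\RR\to\HH$ and $\rho\colon\RR\to\RR$ such that
\begin{equation}
\label{e:mode}
(\forall t\in\RR)\bigl(\forall(x,a)\in\gra A\bigr)\quad
\scal{a}{y(t)}-\scal{x}{y'(t)}\leq\rho(t).
\end{equation}
We set
\begin{equation}
\begin{cases}
E=\cspan\menge{y(0)}{(y,\rho)\text{ is a mode}}\\
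K=\menge{k\in E}{\scal{k}{y(0)}\leq\MM\rho
\text{ for every mode }(y,\rho)}.
\end{cases}
\end{equation}
A number $\lambda>0$ is a \emph{resonant frequency} of $A$ if it occurs
as a frequency of $y$ for some mode $(y,\rho)$. The set of resonant
frequencies is denoted by $\Lambda$.
\end{definition}

\begin{proposition}
\label{p:1}
The following hold:
\begin{enumerate}
\item\label{p:1i}
There is a unique group $(U_t)_{t\in\RR}$ of linear isometries of $E$
such that $y(t)=U_ty(0)$ for every mode $(y,\rho)$. Its orbits are
almost periodic.
\item\label{p:1ii}
The complexification of $E$ is the Hilbert sum of the eigenspaces of
$(U_t)_{t\in\RR}$, and the nonzero eigenfrequencies are the numbers
$\pm\lambda$ with $\lambda\in\Lambda$. Hence
$2\operatorname{card}\Lambda\leq\dim\HH$.
\item\label{p:1iii}
Let $E_0$ be the set of common fixed points of $(U_t)_{t\in\RR}$. Then
$\cran A=\menge{w\in\HH}{P_{E_0}w\in K}$.
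\item\label{p:1iv}
$K$ is nonempty, closed, convex, and invariant under $(U_t)_{t\in\RR}$,
and it contains no line.
\item\label{p:1v}
If $A$ is $3^*$-monotone, then $\Lambda=\varnothing$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}:
Sums and translates of modes are modes. If $(y,\rho)$ is a mode, then
$\norm{y}^2$ is a trigonometric polynomial which is nondecreasing by
Lemma~\ref{l:1}, and hence constant. Applying this to the sum of two
modes shows that $\scal{y_1(t)}{y_2(t)}$ does not depend on $t$. Thus
$y(0)\mapsto y(t)$ is well defined and extends to a linear isometry
$U_t$ of $E$. The group law follows from translation invariance. Every
orbit is a uniform limit of trigonometric polynomials.

\ref{p:1ii}:
Given a mode, write $y(s)=\sum_\lambda e^{i\lambda s}c_\lambda$, with
$c_{-\lambda}=\overline{c_\lambda}$. The identity $U_ty(s)=y(s+t)$ gives
$U_tc_\lambda=e^{i\lambda t}c_\lambda$. These vectors span a dense
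subspace, and eigenvectors with distinct frequencies are orthogonal.

\ref{p:1iii}:
For every mode, the mean ergodic theorem gives
$\scal{P_{E_0}w}{y(0)}=\scal{w}{\MM y}$, and averaging \eqref{e:mode}
shows that $(\MM y,\MM\rho)$ is a constant mode. Hence $P_{E_0}w\in K$
if and only if $\scal{w}{y}\leq\rho$ for every constant mode. This says
that $w$ lies in every closed half-space containing $\ran A$.

\ref{p:1iv}:
Nonemptiness follows from \ref{p:1iii}, and invariance follows by
translating modes. The direction of a line in $K$ would be a nonzero
vector of $E$ orthogonal to every $y(0)$, which is impossible.

\ref{p:1v}:
Let $(y,\rho)$ be a mode. Since $\scal{y}{y'}=0$, Lemma~\ref{l:1}
extends \eqref{e:mode} to all $(x,a)\in\dom A\times\ran A$. Thus, for
all $s$ and $t$, $\scal{\cdot}{y(t)}$ is bounded above on $\ran A$ and
$\scal{\cdot}{y'(s)}$ is bounded below on $\dom A$. Lemma~\ref{l:1} now
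gives $\scal{y(t)}{y'(s)}\geq0$. The trigonometric polynomial
$s\mapsto\scal{y(t)}{y(s)}$ is therefore constant. Since $\norm{y}$ is
constant, so is $y$.
\end{proof}

Replacing $A$ by $A(\cdot+x_0)$ adds to $\rho$ the function
$\scal{x_0}{y'}$, whose mean is zero. It therefore does not affect $E$,
$(U_t)_{t\in\RR}$, $K$, or $\Lambda$. This allows us to assume in the
proofs that
\begin{equation}
\label{e:norm}
(0,a_0)\in\gra A,\quad\text{whence}\quad
\norm{u(t)}\leq\norm{u(s)}+\int_s^t\norm{f-a_0}
\quad\text{for }s\leq t.
\end{equation}

The next lemma is the central step. It deals with functions that satisfy
\eqref{e:mode} approximately on long intervals, and it assumes neither
recurrence nor compactness.

\begin{lemma}
\label{l:2}
Let $(I_n)$ be compact intervals whose lengths $|I_n|$ tend to
$+\infty$, and let $\mm_n$ denote the average over $I_n$. Let
$v_n\colon I_n\to\HH$ be Lipschitzian and let $d_n\in L^1(I_n)$, with
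$\sup_n(\norm{v_n}_\infty+\mm_n|d_n|)<+\infty$. Suppose that, for every
$(x,a)\in\gra A$, there are real numbers $\varepsilon_n\to0$ such that
\begin{equation}
\label{e:app}
\scal{a}{v_n}-\scal{x}{v_n'}\leq d_n+\varepsilon_n
\quad\text{a.e.\ on }I_n.
\end{equation}
Then the following hold:
\begin{enumerate}
\item\label{l:2i}
For every $e\in E^\perp$, $\mm_n\bigl(\scal{e}{v_n}^2\bigr)\to0$.
\item\label{l:2ii}
For every $k\in K$,
$\limsup\mm_n\bigl(t\mapsto\scal{U_tk}{v_n(t)}-d_n(t)\bigr)\leq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to prove both claims with limits taken along an arbitrary
free ultrafilter, which we fix. Extend $v_n$ by $0$ outside $I_n$. Let
$\mathcal B$ be the space of uniformly bounded sequences $w=(w_n)$ of
measurable functions from $\RR$ to $\RR$. Let $\GG$ be the Hilbert space
obtained from $\mathcal B$, by quotient and completion, with the form
$\scal{w}{\widetilde w}=\lim\mm_n(w_n\widetilde w_n)$. Since
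$|I_n|\to+\infty$, the shifts $\Theta_sw=(w_n(\cdot-s))$ induce a group
of linear isometries of $\GG$. Define
\begin{equation}
\Phi\colon\HH\to\GG\colon e\mapsto\bigl(\scal{e}{v_n}\bigr)_n.
\end{equation}
If $(e_j)$ is an orthonormal basis of $\HH$, Bessel's inequality gives
$\sum_j\norm{\Phi e_j}^2\leq\sup_n\norm{v_n}_\infty^2$. Thus $\Phi$ is
a Hilbert--Schmidt operator, and $\Phi^*$ is compact. Finally, let
$\mathcal S$ be the space of all $w\in\mathcal B$ that consist of $C^2$
functions and satisfy $w'\in\mathcal B$ and $w''\in\mathcal B$.

\emph{Step 1: $\ran\Phi$ lies in the closure of $\mathcal S$ in $\GG$.}
Let $(x,a)\in\gra A$. The functions $\scal{x}{v_n}$ are uniformly
bounded and, by \eqref{e:app}, their derivatives are bounded below by
$-|d_n|-c$ for some constant $c$. Their total variation on $\RR$ is
therefore $O(|I_n|)$. Convolve them with a smooth probability density
supported in $[-r,r]$. This produces an element of $\mathcal S$ whose
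squared distance to $\Phi x$ is $O(r)$. Hence
$\Phi x\in\overline{\mathcal S}$ for every $x\in\cspan(\dom A)$.

Next, let $e\in(\dom A)^\perp$ and keep $(x,a)$ fixed. By maximality,
$(x,a\pm se)\in\gra A$ for every $s>0$, so that \eqref{e:app} yields
\begin{equation}
s\lim\mm_n|\scal{e}{v_n}|\leq
\lim\mm_n\bigl(|d_n|+|\scal{x}{v_n'}|+|\scal{a}{v_n}|\bigr)<+\infty.
\end{equation}
Letting $s\to+\infty$ gives $\Phi e=0$. This completes Step~1.

\emph{Step 2: averaging against a weight.}
For $w\in\mathcal S$ with $w\geq0$, set
\begin{equation}
Y_w(s)=\Phi^*\Theta_sw\quad\text{and}\quad
\rho_w(s)=\lim\mm_n\bigl(w_n(\cdot-s)\,d_n\bigr).
\end{equation}
Then $\rho_w$ is bounded. The function $Y_w$ is differentiable, and its
derivative $Y_w'(s)=-\Phi^*\Theta_sw'$ is bounded and Lipschitzian.
Multiply \eqref{e:app} by $w_n(\cdot-s)$, average over $I_n$, and
integrate by parts. The boundary terms are $O(1/|I_n|)$, and we obtain
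\begin{equation}
\label{e:Y}
(\forall s\in\RR)\bigl(\forall(x,a)\in\gra A\bigr)\quad
\scal{a}{Y_w(s)}-\scal{x}{Y_w'(s)}\leq\rho_w(s).
\end{equation}

\emph{Step 3: $Y_w$ is almost periodic.}
By \eqref{e:Y} and Lemma~\ref{l:1}, $\norm{Y_w}^2$ is nondecreasing. On
the other hand, in the Hilbert tensor product $\GG\otimes\GG$,
\begin{equation}
\norm{Y_w(s)}^2=\scal{\Xi}{(\Theta_s\otimes\Theta_s)(w\otimes w)},
\quad\text{where}\quad\Xi=\sum_j\Phi e_j\otimes\Phi e_j.
\end{equation}
The isometry $\Theta_1\otimes\Theta_1$ and its inverse have the same
fixed points. By the mean ergodic theorem, the Ces\`aro limits of
$\norm{Y_w}^2$ along the positive and the negative integers are
therefore equal. Hence $\norm{Y_w}$ is constant. The same holds for the
weight $w+\Theta_\tau w$, which produces the function
$Y_w+Y_w(\cdot+\tau)$. By the parallelogram law,
$\norm{Y_w(s+\tau)-Y_w(s)}$ does not depend on $s$. Thus
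\begin{equation}
(\forall\sigma\in\RR)(\forall\tau\in\RR)\quad
\norm{Y_w(\cdot+\sigma)-Y_w(\cdot+\tau)}_\infty
=\norm{Y_w(\sigma)-Y_w(\tau)}.
\end{equation}
The range of $Y_w$ is relatively compact because $\Phi^*$ is compact,
so Bochner's criterion applies. The derivative $Y_w'$ is almost periodic
too, being the uniform limit of the difference quotients of $Y_w$.

\ref{l:2i}:
Let $w$ be as in Step~2 and let $\kappa$ be as in \eqref{e:bf}. Since
$(\kappa\star Y_w)'=\kappa\star Y_w'$, \eqref{e:Y} shows that
$(\kappa\star Y_w,\sup\rho_w)$ is a mode. Hence
$(\kappa\star Y_w)(0)\in E$ and, in the limit, $\Phi^*w=Y_w(0)\in E$.
Every element of $\mathcal S$ is a difference of two nonnegative ones,
so Step~1 gives $\ran(\Phi^*\Phi)\subset E$. For $e\in E^\perp$, we
conclude that $\norm{\Phi e}^2=\scal{e}{\Phi^*\Phi e}=0$.

\ref{l:2ii}:
Let $\kappa$ be as in \eqref{e:bf} and take $w_n=\kappa$ for every $n$.
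The function $\kappa(t-s)$ is a finite sum of products of a
trigonometric function of $t$ and one of $s$. Hence $Y_w$ and $\rho_w$
are trigonometric polynomials, and $\MM\rho_w=\lim\mm_nd_n$. By
\eqref{e:Y} they form a mode, so $Y_w(s)=U_sY_w(0)$. Set
$\varphi(s)=U_sk$. Since $k\in K$,
\begin{equation}
\lim\mm_nd_n\geq\scal{k}{Y_w(0)}=\MM_s\scal{\varphi(s)}{Y_w(s)}
=\lim\mm_n\scal{\kappa\star\varphi}{v_n},
\end{equation}
where the same finite expansion justifies the last equality. It remains
to let $\kappa\star\varphi$ tend uniformly to $\varphi$.
\end{proof}

We apply Lemma~\ref{l:2} to large solutions on long time intervals. Note
first that, by Proposition~\ref{p:1}\ref{p:1i},
\begin{equation}
\label{e:cpt}
\text{$\bigcup_{t\in\RR}U_t(P_EQ)$ is relatively compact for every
compact set $Q\subset\HH$.}
\end{equation}

\begin{lemma}
\label{l:3}
Suppose that $(0,a_0)\in\gra A$. Let $Q\subset\HH$ be compact, let
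$r_n\geq L_n\to+\infty$, and let $u_n$ be a regular solution on
$[0,L_n]$ with forcing term $f_n\colon[0,L_n]\to Q$ and
$\norm{u_n(0)}\leq r_n$. Denote by $\mm_n$ the average over $[0,L_n]$,
set
\begin{equation}
\label{e:vd}
v_n=u_n/r_n\quad\text{and}\quad d_n=\scal{f_n-u_n'}{v_n},
\end{equation}
and, for $\tau\in[0,1]$, set
\begin{equation}
\xi_n(\tau)=U_{-L_n\tau}P_Ev_n(L_n\tau)\quad\text{and}\quad
g_n(\tau)=U_{-L_n\tau}P_Ef_n(L_n\tau).
\end{equation}
Suppose that $\sup_n\mm_nd_n<+\infty$. Then, along a subsequence,
$\mm_nd_n\to\delta\in\RR$, $g_n\rightharpoonup g$ in $L^2(0,1;E)$, and
$\xi_n(\tau)\rightharpoonup\xi(\tau)$ for every $\tau\in[0,1]$. The
function $\xi$ is bounded, measurable, and weakly continuous at all but
countably many points. Moreover:
\begin{enumerate}
\item\label{l:3i}
For every $e\in E^\perp$, $\mm_n\bigl(\scal{e}{v_n}^2\bigr)\to0$.
\item\label{l:3ii}
$\mm_n\scal{f_n}{v_n}\to\int_0^1\scal{g}{\xi}$.
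\item\label{l:3iii}
$\int_0^1\scal{k}{\xi}\leq\delta$ for every $k\in L^2(0,1;E)$ with
values in $K$.
\item\label{l:3iv}
If $r_n=L_n$ for every $n$, then
$\int_\alpha^\beta g-\xi(\beta)+\xi(\alpha)\in(\beta-\alpha)K$ whenever
$0\leq\alpha<\beta\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{e:norm}, $(v_n)$ is uniformly bounded. For $(x,a)\in\gra A$,
dividing $\scal{u_n-x}{f_n-u_n'-a}\geq0$ by $r_n$ gives
\begin{equation}
\label{e:mon}
\scal{a}{v_n}-\scal{x}{v_n'}\leq d_n+\scal{x}{a-f_n}/r_n
\quad\text{a.e.}
\end{equation}
In particular $d_n\geq\scal{a_0}{v_n}$, so $(\mm_n|d_n|)$ is bounded.
Hence Lemma~\ref{l:2} applies on $[\alpha L_n,\beta L_n]$ whenever
$0\leq\alpha<\beta\leq1$. This proves \ref{l:3i}.

Let $(y,\rho)$ be a mode and set $\eta=y(0)$. By \eqref{e:mode},
$\scal{u_n}{y}'\geq\scal{f_n}{y}-\rho$ a.e., and therefore
\begin{equation}
\label{e:inc}
\scal{\xi_n(\beta)-\xi_n(\alpha)}{\eta}\geq\frac{L_n}{r_n}
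\int_\alpha^\beta\bigl(\scal{g_n(\tau)}{\eta}-\rho(L_n\tau)\bigr)d\tau.
\end{equation}
Thus $\tau\mapsto\scal{\xi_n(\tau)}{\eta}+c\tau$ is nondecreasing for a
constant $c$ that does not depend on $n$. The values of the continuous
functions $\xi_n$ lie in the closed span of countably many such vectors
$\eta$. Helly's theorem and a diagonal argument now provide $\xi$ with
the stated properties. A further extraction provides $\delta$ and $g$.

\ref{l:3ii}:
We have
$\mm_n\scal{f_n}{v_n}=\mm_n\scal{P_{E^\perp}f_n}{v_n}
+\int_0^1\scal{g_n}{\xi_n}$. The first term tends to $0$ by \ref{l:3i}
and the compactness of $P_{E^\perp}Q$. By \eqref{e:cpt},
$\scal{g_n}{\xi_n-\xi}\to0$ pointwise and boundedly. Hence the second
term tends to $\int_0^1\scal{g}{\xi}$.

\ref{l:3iii}:
For a constant $k\in K$, Lemma~\ref{l:2}\ref{l:2ii} gives
$\int_\alpha^\beta\scal{k}{\xi}\leq
\liminf L_n^{-1}\int_{\alpha L_n}^{\beta L_n}d_n$. Summing over a
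partition settles the case of step functions. A general $k$ is the
$L^2$ limit of its dyadic averages, which take values in $K$.

\ref{l:3iv}:
Passing to the limit in \eqref{e:inc} gives
$\scal{\int_\alpha^\beta g-\xi(\beta)+\xi(\alpha)}{y(0)}
\leq(\beta-\alpha)\MM\rho$ for every mode.
\end{proof}

From now on, $\sigma_K$ and its subdifferential are taken in the Hilbert
space $E$. Thus $k\in\partial\sigma_K(z)$ means that $k\in K$ and
$\scal{k}{z}=\sigma_K(z)$. For $g\in L^1(0,1;E)$, we denote by $z_g$ the
solution of
\begin{equation}
z'+\partial\sigma_K(z)\ni g,\quad z(0)=0.
\end{equation}

\begin{lemma}
\label{l:4}
Suppose that $g_n\rightharpoonup g$ in $L^2(0,1;E)$ and that the
functions $g_n$ take values in a common compact set. Then
$z_{g_n}(1)\to z_g(1)$.
\end{lemma}
\begin{proof}
Fix $k_0\in K$. Since $\sigma_K\geq\scal{k_0}{\cdot}$ and
$\sigma_K(0)=0$, integrating the identity in Fact~\ref{f:1}\ref{f:1iii}
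gives $\norm{z_{g_n}'}_{L^2}\leq\norm{g_n-k_0}_{L^2}$. Hence
$w_n=z_{g_n}-z_g$ is bounded in $W^{1,2}$. By the Arzel\`a--Ascoli
theorem, $G_n(\tau)=\int_0^\tau(g_n-g)$ tends to $0$ uniformly. Now
\eqref{e:l2} gives
$\frac12\norm{w_n(1)}^2\leq\scal{G_n(1)}{w_n(1)}
-\int_0^1\scal{G_n}{w_n'}\to0$.
\end{proof}

Here is the main result. Its proof identifies a limit from a constraint
and an energy inequality, a device familiar from the theory of
rate-independent systems \cite{MR}.

\begin{theorem}
\label{t:1}
Let $Q$ be a nonempty compact subset of $\HH$ and let $x\in\cdom A$. For
every measurable function $f\colon[0,+\infty)\to Q$, let $u_f$ be the
solution of \eqref{e:1} with $u_f(0)=x$, and let $\zeta_f$ be the
solution in $E$ of
\begin{equation}
\zeta'(t)+\partial\sigma_K(\zeta(t))\ni U_{-t}P_Ef(t),\quad\zeta(0)=0.
\end{equation}
Then
\begin{equation}
\label{e:main}
\lim_{t\to+\infty}\;\sup_f\frac{\norm{u_f(t)-U_t\zeta_f(t)}}{t}=0.
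\end{equation}
\end{theorem}
\begin{proof}
By \eqref{e:l1}, the choice of $x$ does not matter. We may thus assume
\eqref{e:norm} and take $x=0$. Let $L_n\to+\infty$ and let
$f_n\colon[0,L_n]\to Q$ be measurable. It is enough to show that
$\norm{u_{f_n}(L_n)-U_{L_n}\zeta_{f_n}(L_n)}/L_n\to0$ along a
subsequence. By \eqref{e:l1} again, we may assume that each $f_n$ is a
step function.

We use the notation of Lemma~\ref{l:3}, with $u_n=u_{f_n}$ and
$r_n=L_n$. Integrating $\scal{u_n'}{u_n}$ over $[0,L_n]$ gives
\begin{equation}
\label{e:en}
\tfrac12\norm{v_n(L_n)}^2+\mm_nd_n=\mm_n\scal{f_n}{v_n}.
\end{equation}
The right-hand side is bounded, so the lemma applies, and we pass to the
subsequence that it provides. Set $z=z_g$. Since $\partial\sigma_K$ is
positively homogeneous of degree $0$, Lemma~\ref{l:4} and \eqref{e:cpt}
yield
\begin{equation}
\label{e:z}
\zeta_{f_n}(L_n)/L_n=z_{g_n}(1)\to z(1).
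\end{equation}
The function $k=g-z'$ belongs to $L^2(0,1;E)$, takes values in $K$, and
satisfies $\scal{k}{z}=\sigma_K(z)$ a.e. Hence \eqref{e:en} and
Lemma~\ref{l:3}\ref{l:3ii}--\ref{l:3iii} give
\begin{equation}
\label{e:up}
\lim\tfrac12\norm{v_n(L_n)}^2=\int_0^1\scal{g}{\xi}-\delta
\leq\int_0^1\scal{g-k}{\xi}=\int_0^1\scal{z'}{\xi}.
\end{equation}
Next, let $\ell\geq1$ be an integer and set $\tau_j=j/\ell$. Using
$z(0)=0$ and Lemma~\ref{l:3}\ref{l:3iv}, we get
\begin{align}
\scal{\xi(1)}{z(1)}
&=\sum_{j=0}^{\ell-1}\Bigl(\scal{\xi(\tau_{j+1})-\xi(\tau_j)}{z(\tau_j)}
+\scal{\xi(\tau_{j+1})}{z(\tau_{j+1})-z(\tau_j)}\Bigr)\nonumber\\
&\geq\sum_{j=0}^{\ell-1}\int_{\tau_j}^{\tau_{j+1}}
\Bigl(\scal{g(\tau)}{z(\tau_j)}-\sigma_K(z(\tau_j))
+\scal{\xi(\tau_{j+1})}{z'(\tau)}\Bigr)d\tau.
\end{align}
The functions $z$ and $\sigma_K\circ z$ are continuous, and $\xi$ is
bounded and weakly continuous at almost every point. Let
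$\ell\to+\infty$. Since $\scal{g}{z}-\sigma_K(z)=\scal{z'}{z}$ a.e.,
dominated convergence gives
\begin{equation}
\label{e:low}
\scal{\xi(1)}{z(1)}\geq\tfrac12\norm{z(1)}^2+\int_0^1\scal{z'}{\xi}.
\end{equation}
Finally,
\begin{equation}
\tfrac12\norm{v_n(L_n)-U_{L_n}z(1)}^2
=\tfrac12\norm{v_n(L_n)}^2-\scal{\xi_n(1)}{z(1)}+\tfrac12\norm{z(1)}^2.
\end{equation}
By \eqref{e:up} and \eqref{e:low}, the limit of the right-hand side is
at most $0$. Together with \eqref{e:z}, this proves the claim.
\end{proof}

The reduced equation can be solved asymptotically when its right-hand
side has a mean. We set
\begin{equation}
\label{e:hat}
\widehat f=\lim_{t\to+\infty}\frac1t\int_0^tU_{-s}P_Ef(s)\,ds
\end{equation}
whenever this limit exists. We call a locally integrable function $f$
\emph{tight} if, for every $\varepsilon>0$, there is a measurable
function $h$ with relatively compact range such that
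$\limsup_{t\to+\infty}t^{-1}\int_0^t\norm{f-h}\leq\varepsilon$.

\begin{corollary}
\label{c:1}
Suppose that $f$ is tight and that $\widehat f$ exists. Then every
solution of \eqref{e:1} satisfies
\begin{equation}
\label{e:growth}
u(t)=t\,U_t\bigl(\widehat f-P_K\widehat f\,\bigr)+o(t).
\end{equation}
In particular, $\norm{u(t)}/t\to\dist(\widehat f,K)$.
\end{corollary}
\begin{proof}
Set $\eta=\widehat f-P_K\widehat f$. Then
$P_K\widehat f\in\partial\sigma_K(\tau\eta)$ for every $\tau\geq0$, so
$z_{\widehat f}(\tau)=\tau\eta$. Let $\varepsilon$ and $h$ be as above
and let $L_n\to+\infty$. Along a subsequence, the functions
$\tau\mapsto U_{-L_n\tau}P_Eh(L_n\tau)$ converge weakly in $L^2(0,1;E)$
to some $g$. Testing against step functions and using \eqref{e:hat}, we
find that $\int_0^1\norm{g-\widehat f}\leq\varepsilon$. Hence
$\norm{z_g(1)-\eta}\leq\varepsilon$ by \eqref{e:l1}. Theorem~\ref{t:1}
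and Lemma~\ref{l:4} give $u_h(L_n)/L_n-U_{L_n}z_g(1)\to0$, and
\eqref{e:l1} gives $\limsup\norm{u(L_n)-u_h(L_n)}/L_n\leq\varepsilon$.
Since $(L_n)$ is arbitrary,
$\limsup_{t\to+\infty}\norm{u(t)/t-U_t\eta}\leq2\varepsilon$.
\end{proof}

\begin{remark}
\label{r:1}
We comment on the scope of these results.
\begin{enumerate}
\item
If $f$ is a constant $w$, then $\widehat f=P_{E_0}w$. By invariance,
$P_K$ maps $E_0$ into itself. In view of
Proposition~\ref{p:1}\ref{p:1iii}, \eqref{e:growth} then reads
$u(t)/t\to w-P_{\cran A}w$. This is the continuous-time form of Pazy's
theorem \cite{Pazy,Reich}.
\item
An almost periodic $f$ is tight, and $\widehat f$ exists because
$s\mapsto U_{-s}P_Ef(s)$ is almost periodic.
\item
Let $f(t)=F(\theta_t\omega)$, where $(\theta_t)$ is a measurable ergodic
flow on a probability space and $F$ is Bochner integrable. Approximate
$F$ by simple functions. Birkhoff's theorem shows that almost every path
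is tight, and the Wiener--Wintner theorem shows that, almost surely,
$e^{i\lambda t}f(t)$ has a mean for every $\lambda$. The averages in
\eqref{e:hat} then converge weakly by
Proposition~\ref{p:1}\ref{p:1ii}, and strongly by tightness. So
\eqref{e:growth} holds almost surely. If the flow is weakly mixing, the
means with $\lambda\neq0$ vanish, and
$u(t)/t\to\mathsf EF-P_{\cran A}\mathsf EF$ almost surely.
\item
The triple $(E,U,K)$ is determined by \eqref{e:main}. Indeed, let
$(E',U',K')$ be another triple for which Theorem~\ref{t:1} holds. Here
$U'$ is a linear isometry group with almost periodic orbits on a closed
vector subspace $E'$, and $K'\subset E'$ has the properties in
Proposition~\ref{p:1}\ref{p:1iv}. The proof of Corollary~\ref{c:1}
applies to both triples. Take $w\in E'$, $f(t)=U_t'w$, and
$\eta=w-P_{K'}w$. The almost periodic function
$U_t'\eta-U_t(\widehat f-P_K\widehat f)$ tends to $0$, so it vanishes.
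Thus $\eta\in E$ and $U_t'\eta=U_t\eta$. These vectors $\eta$ span a
dense subspace of $E'$, because $K'$ contains no line. By symmetry,
$E'=E$ and $U'=U$. Then $\widehat f=w$, and so $P_{K'}w=P_Kw$ for every
$w\in E$.
\item
The set $Q$ cannot be merely bounded. Let $A$ be skew-adjoint without
complex eigenvalues. Then $E=\{0\}$ (see Example~\ref{ex:1}), while the
forcing term $f(t)=e^{-tA}w$ produces the solution $u(t)=te^{-tA}w$.
\end{enumerate}
\end{remark}

We return to the range problem. Fix $T>0$ and let $\HHH$ be the Hilbert
space of locally square-integrable $T$-periodic functions from $\RR$ to
$\HH$, with scalar product $T^{-1}\int_0^T\scal{f}{h}$. Set
\begin{equation}
R_T=\menge{f\in\HHH}{\text{\eqref{e:1} has a $T$-periodic solution}}
\quad\text{and}\quad
E_T=\menge{\eta\in E}{U_T\eta=\eta}.
\end{equation}
Every $f\in\HHH$ is tight, and the mean ergodic theorem for $U_T$ gives
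\begin{equation}
\label{e:J}
\widehat f=\frac1T\int_0^TU_{-s}P_{E_T}f(s)\,ds=J^*f,
\quad\text{where}\quad
J\colon E_T\to\HHH\colon\eta\mapsto(t\mapsto U_t\eta).
\end{equation}
Note that $J$ is a linear isometry. To pass from approximate to exact
solvability we need a mild condition on $A$.

\begin{definition}
\label{d:2}
The operator $A$ is \emph{semicoercive} if there exist
$(x_0,a_0)\in\gra A$, a compact linear operator $N\colon\HH\to\HH$, and
$\gamma\geq0$ such that
\begin{equation}
\label{e:semi}
\bigl(\forall(x,a)\in\gra A\bigr)\quad
\norm{x}\leq\norm{Nx}+\gamma\bigl(1+\scal{x-x_0}{a-a_0}\bigr).
\end{equation}
\end{definition}

Every $A$ is semicoercive when $\HH$ is finite-dimensional, with
$N=\Id$. After a translation and an increase of $\gamma$, we can take
$x_0=0$ in \eqref{e:semi}, in agreement with \eqref{e:norm}.

\begin{theorem}
\label{t:2}
Set $W_T=\menge{f\in\HHH}{\widehat f\in K}$. Then the following hold:
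\begin{enumerate}
\item\label{t:2i}
$\overline{R_T}=W_T$. Moreover, for every $f\in\HHH$ and every solution
$u$ of \eqref{e:1}, $\norm{u(t)}/t\to\dist(f,R_T)$.
\item\label{t:2ii}
Suppose that $A$ is semicoercive. Then $R_T\simeq W_T$. In particular,
\eqref{e:1} has a $T$-periodic solution whenever $f\in\HHH$ and
$\widehat f\in\rint(K\cap E_T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We assume \eqref{e:norm}. By \eqref{e:J},
\begin{equation}
\label{e:W}
W_T=J(K\cap E_T)+(\ran J)^\perp.
\end{equation}
This set is closed and convex, and $f\in\rint W_T$ if and only if
$\widehat f\in\rint(K\cap E_T)$.

\ref{t:2i}:
Corollary~\ref{c:1} gives $R_T\subset W_T$. Conversely, let $f\in W_T$
and let $u$ be the solution with $u(0)=0$, so that $u(t)=o(t)$ by
Corollary~\ref{c:1}. For $\varepsilon>0$, the period map of the equation
$v'+(A+\varepsilon\Id)v\ni f$ is a strict contraction of $\cdom A$. This
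equation therefore has a $T$-periodic solution $u_\varepsilon$, and
$f-\varepsilon u_\varepsilon\in R_T$. The function $u$ solves the same
equation with forcing term $f+\varepsilon u$. Hence
Fact~\ref{f:1}\ref{f:1i} yields
\begin{equation}
\norm{u_\varepsilon(t)-u(t)}\leq
e^{-\varepsilon t}\norm{u_\varepsilon(0)}+\max_{[0,t]}\norm{u}.
\end{equation}
Take for $t$ a multiple of $T$ in $[1/\varepsilon,1/\varepsilon+T]$.
Then $(1-e^{-1})\norm{u_\varepsilon(0)}\leq2\max_{[0,t]}\norm{u}
=o(1/\varepsilon)$ as $\varepsilon\downarrow0$. In addition, periodicity
and \eqref{e:norm}, applied to $A+\varepsilon\Id$, give
\begin{equation}
\label{e:osc}
\max\norm{u_\varepsilon}-\min\norm{u_\varepsilon}
\leq\int_0^T\norm{f-a_0}.
\end{equation}
Thus $\varepsilon u_\varepsilon\to0$ uniformly, and
$f\in\overline{R_T}$.

By invariance, $P_K$ maps $E_T$ into itself. Hence \eqref{e:W} gives
$\dist(f,W_T)=\dist(\widehat f,K)$ for every $f\in\HHH$, and the second
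claim follows from Corollary~\ref{c:1}.

\ref{t:2ii}:
By \ref{t:2i}, $R_T$ and $W_T$ have the same closed affine hull. Let $V$
be the vector subspace parallel to it. It suffices to prove that
$\rint W_T\subset R_T$ (compare \cite[Lemma~2]{Bui}). Let
$f\in\rint W_T$, keep the above notation, and set
$\varepsilon_n=1/n$ and $r_n=\norm{u_{\varepsilon_n}(0)}$.

Suppose first that $(r_n)$ has a bounded subsequence. Along it,
\eqref{e:osc} gives $\norm{u_{\varepsilon_n}}_\infty\leq c$ for some
$c$, and \eqref{e:l1} gives $\norm{u(t)}\leq2c+\varepsilon_nct$. Hence
$u$ is bounded. The period map of \eqref{e:1} is then a nonexpansive
self-map of $\cdom A$ with a bounded orbit. It has a fixed point
\cite{BP}, that is, $f\in R_T$.

It remains to rule out the case $r_n\to+\infty$. By \eqref{e:osc},
$\norm{u_{\varepsilon_n}(\cdot)}/r_n\to1$ uniformly, and we may assume
that $u_{\varepsilon_n}/r_n\rightharpoonup v$ in $\HHH$. Both $f$ and
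$f-\varepsilon_nu_{\varepsilon_n}$ lie in $W_T$, so $v\in V$. Let
$h\in R_T$, with periodic solution $w$. By \eqref{e:l2},
\begin{equation}
\int_0^T\scal{u_{\varepsilon_n}-w}{f-\varepsilon_nu_{\varepsilon_n}-h}
\geq0.
\end{equation}
Dividing by $r_n$ and passing to the limit gives
$\int_0^T\scal{v}{f-h}\geq0$. By \ref{t:2i} this extends to every
$h\in W_T$. Taking $h=f+sv$ with $s>0$ small, we get $v=0$.

Now choose regular solutions $u_n$ on $[0,T]$, with forcing terms
$f_n\to f$ in $L^2$, such that
$\norm{u_n-u_{\varepsilon_n}}_\infty\leq1/n$. Define $v_n$ and $d_n$ by
\eqref{e:vd}. Then $v_n\rightharpoonup0$ in $L^2$,
$\norm{v_n(\cdot)}\to1$ uniformly, and
\begin{equation}
\int_0^Td_n=\int_0^T\scal{f_n}{v_n}
-\frac{\norm{u_n(T)}^2-\norm{u_n(0)}^2}{2r_n}\to0.
\end{equation}
Inequality \eqref{e:mon} still holds. It shows that $(d_n)$ is bounded
in $L^1$, and then that the functions $\scal{x}{v_n}$ have uniformly
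bounded variation for each $x\in\dom A$. They therefore tend to $0$
strongly in $L^2$. Since $v_n$ takes values in $\cspan(\dom A)$, it
follows that $\scal{e}{v_n}\to0$ in $L^2$ for every $e\in\HH$. As $N$ is
a norm limit of finite-rank operators, $Nv_n\to0$ in $L^2$. However,
\eqref{e:semi} gives
\begin{equation}
\label{e:contra}
\norm{v_n}\leq\norm{Nv_n}+\gamma\bigl(1/r_n+d_n-\scal{a_0}{v_n}\bigr)
\quad\text{a.e.}
\end{equation}
Averaging over $[0,T]$ and letting $n\to+\infty$ yields $1\leq0$, a
contradiction.
\end{proof}

We can now decide when the prediction \eqref{e:2} is correct.

\begin{corollary}
\label{c:2}
Set $B_T=\menge{f\in\HHH}{T^{-1}\int_0^Tf\in\cran A}$. Then
\begin{equation}
\overline{R_T}=B_T\quad\Longleftrightarrow\quad
T\notin\bigcup_{\lambda\in\Lambda}\frac{2\pi}{\lambda}\mathbb{Z}.
\end{equation}
For such periods, $R_T\simeq B_T$ if $A$ is semicoercive. The set of
exceptional periods is at most countable if $\HH$ is separable. It is a
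union of at most $\lfloor n/2\rfloor$ arithmetic progressions if
$\HH=\RR^n$.
\end{corollary}
\begin{proof}
By Proposition~\ref{p:1}\ref{p:1ii}, the condition on $T$ means that
$E_T=E_0$. In this case $\widehat f=P_{E_0}(T^{-1}\int_0^Tf)$, so
$W_T=B_T$ by Proposition~\ref{p:1}\ref{p:1iii}, and Theorem~\ref{t:2}
applies. Otherwise, take $a\in\ran A$ and a nonzero
$\eta\in E_T\cap E_0^\perp$. For every $s\in\RR$, the function
$f=a+sJ\eta$ has mean $a$, and $\widehat f=P_{E_0}a+s\eta$. Since $K$
contains no line, $f\in B_T\smallsetminus W_T$ for some $s$. The last
two claims follow from Proposition~\ref{p:1}\ref{p:1ii}.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item
Suppose that $A$ is $3^*$-monotone and that $(x_0,a_0)\in\gra A$ with
$a_0\in\inte\ran A$. The lower semicontinuous convex function
$w\mapsto\sup_{(x,a)\in\gra A}\scal{x-x_0}{w-a}$ is finite on $\ran A$.
It is thus bounded above by some $c$ on a closed ball with center $a_0$
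and radius $\theta>0$. This gives
$\theta\norm{x-x_0}\leq c+\scal{x-x_0}{a-a_0}$ on $\gra A$, so $A$ is
semicoercive with $N=0$. By Proposition~\ref{p:1}\ref{p:1v} and
Corollary~\ref{c:2}, a periodic solution exists whenever the mean of $f$
lies in $\inte\ran A$. This includes the classical criterion for
subdifferentials \cite{Haraux,Bostan}.
\item
Semicoercivity cannot be dropped from Theorem~\ref{t:2}\ref{t:2ii}. Let
$A$ be a bounded positive self-adjoint operator which is injective but
not surjective. Then $E=\{0\}$ and $W_T=\HHH$. Yet a constant
$f\notin\ran A$ admits no periodic solution, and hence no bounded one.
In particular, the error $o(t)$ in Theorem~\ref{t:1} need not be
bounded. Unbounded responses of linear systems without eigenvalues are
studied in \cite{MSW}.
\end{enumerate}
\end{remark}

The interior part of the range formula has a counterpart for almost
periodic forcing.

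\begin{theorem}
\label{t:3}
Suppose that $A$ is semicoercive. Let $\mathcal A$ be the space of
almost periodic functions from $\RR$ to $\HH$ with the uniform norm, and
let $R$ be the set of all $f\in\mathcal A$ for which the solutions of
\eqref{e:1} are bounded on $[0,+\infty)$. Then
\begin{equation}
\inte R=\menge{f\in\mathcal A}{\widehat f\in\inte_EK},
\end{equation}
where $\inte_E$ denotes the interior in $E$.
\end{theorem}
\begin{proof}
Let $f\in\inte R$. For every small $\eta\in E$, the function
$t\mapsto f(t)+U_t\eta$ lies in $R$, so $\widehat f+\eta\in K$ by
Corollary~\ref{c:1}. This proves one inclusion. The map
$f\mapsto\widehat f$ is continuous on $\mathcal A$. For the other
inclusion, it is therefore enough to show that $f\in R$ whenever $K$
contains a closed ball of $E$ with center $\widehat f$ and radius
$\theta>0$.

We assume \eqref{e:norm}, with $x_0=0$ in \eqref{e:semi}. Let $Q$ be the
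closure of $f(\RR)$ and set $c=1+\max_{q\in Q}\norm{q-a_0}$. Choose
$h\colon[0,+\infty)\to Q$ which is a step function on compact intervals
and satisfies $\int_0^{+\infty}\norm{f-h}\leq1$. By \eqref{e:l1}, it
suffices to bound the solution $u$ with forcing term $h$ and $u(0)=0$.

Suppose that $u$ is unbounded. For every $n\geq1$, let $s_n$ be the
first time at which $\norm{u}=n^2+cn$. By \eqref{e:norm},
$t_n=s_n-n\geq0$ and $n^2\leq\norm{u}\leq n^2+cn$ on $[t_n,s_n]$. We use
the notation of Lemma~\ref{l:3} with
\begin{equation}
L_n=n,\quad r_n=n^2+cn,\quad u_n=u(t_n+\cdot),\quad\text{and}\quad
f_n=h(t_n+\cdot).
\end{equation}
Then $\norm{v_n(\cdot)}\leq1$ and $\norm{v_n(\cdot)}\to1$ uniformly.
Since $\norm{u_n(n)}\geq\norm{u_n(0)}$, we have
$\mm_nd_n\leq\mm_n\scal{f_n}{v_n}$. Hence the lemma applies, and
$\delta\leq\int_0^1\scal{g}{\xi}$.

We may assume that $U_{t_n}\widehat f\to k\in E$. The closed ball of $E$
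with center $k$ and radius $\theta$ then lies in $K$. The mean of an
almost periodic function is approached uniformly with respect to
translations, so $g$ is the constant $k$. Applying
Lemma~\ref{l:3}\ref{l:3iii} to $k+\theta\xi$, we obtain
\begin{equation}
\int_0^1\scal{k}{\xi}+\theta\int_0^1\norm{\xi}^2\leq\delta
\leq\int_0^1\scal{k}{\xi}.
\end{equation}
Thus $\xi=0$ a.e.\ and $\delta=0$. For $e\in E$, it follows from
\eqref{e:cpt} that
$\scal{e}{v_n(n\tau)}=\scal{U_{-n\tau}e}{\xi_n(\tau)}\to0$ for almost
every $\tau$. With Lemma~\ref{l:3}\ref{l:3i}, this gives
$\mm_n(\scal{e}{v_n}^2)\to0$ for every $e\in\HH$, and so
$\mm_n\norm{Nv_n}\to0$. Averaging \eqref{e:contra} over $[0,n]$ again
leads to $1\leq0$.
\end{proof}

Three examples show what the triple $(E,U,K)$ looks like. The first one
links it with classical results.

\begin{example}[bounded perturbation of a linear operator]
\label{ex:1}
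Let $A=S+B$, where $-S$ generates a strongly continuous linear
contraction semigroup and $B$ is maximally monotone with bounded range,
so that $\dom B=\HH$. Since $\dom S$ is dense, monotonicity shows that
$B(\dom S)$ and $\ran B$ have the same support function. Hence
\eqref{e:mode} means that $y'=S^*y$ and $\rho\geq\sigma_{\ran B}(y)$.
Thus $E$ is the closed span of the real and imaginary parts of the
eigenvectors of $S$ with eigenvalues in $i\RR$, $U_t=e^{-tS}|_E$, and
\begin{equation}
K=\menge{k\in E}{(\forall\eta\in E)\;\;
\scal{k}{\eta}\leq\MM_t\,\sigma_{\ran B}(U_t\eta)}.
\end{equation}
\begin{enumerate}
\item
If $B=0$, then $K=\{0\}$ and Theorem~\ref{t:1} reads
$u(t)=\int_0^tU_{t-s}P_Ef(s)\,ds+o(t)$. This is a form of the
Jacobs--de~Leeuw--Glicksberg decomposition \cite{dLG}, with the uniform
weak mixing of \cite{JL}. For nonlinear semigroups, isometry groups are
known to appear on $\omega$-limit sets \cite{DS}; the group of
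Proposition~\ref{p:1} describes instead the behavior at large amplitude.
\item
Consider the oscillator $x''+\beta(x')+x\ni h$, where $\beta$ is
maximally monotone on $\RR$, $\cran\beta=[\beta_-,\beta_+]$ is bounded,
and $h$ is almost periodic. Then $E=\RR^2$, $K$ is the disc with center
$0$ and radius $(\beta_+-\beta_-)/\pi$, and
$\norm{\widehat f}=|\MM_t(e^{it}h(t))|$. Comparing these two numbers
gives the resonance thresholds of Den Hartog \cite{DH} and of
Frederickson and Lazer \cite{FL}.
\end{enumerate}
\end{example}

\begin{example}[the plane]
Let $\HH=\RR^2$ and let $S\colon(\xi_1,\xi_2)\mapsto(-\xi_2,\xi_1)$ be
the rotation of \cite[Example~10]{Bui}. Then $\Lambda\neq\varnothing$ if
and only if $A-\omega S$ has bounded range for some $\omega\neq0$. Every
other maximally monotone operator on $\RR^2$ satisfies $R_T\simeq B_T$
for all $T>0$.
\end{example}
\begin{proof}
If $\Lambda\neq\varnothing$, Proposition~\ref{p:1}\ref{p:1ii} gives
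$E=\RR^2$ and $U_t=e^{-t\omega S}$ for some $\omega\neq0$. For
$y(t)=e^{-t\omega S}\eta$ with $\eta\neq0$, \eqref{e:mode} reads
$\scal{a-\omega Sx}{y(t)}\leq\rho(t)$. Since $y$ runs through a circle
centered at $0$, such a $\rho$ exists if and only if $A-\omega S$ has
bounded range. The last claim follows from Corollary~\ref{c:2}.
\end{proof}

From dimension three on, resonance also occurs under unilateral
constraints, and the mean of $f$ can then compensate for a resonant
harmonic.

\begin{example}
Let $\HH=\RR^3$ and $A=S+N_C$, where
$S\colon(\xi_1,\xi_2,\xi_3)\mapsto(-\xi_2,\xi_1,0)$ and $N_C$ is the
normal cone operator of
$C=\menge{\xi\in\RR^3}{\xi_3\geq|\xi_1+i\xi_2|}$. Let $T=2\pi$ and
$f=(f_1,f_2,f_3)\in\HHH$. Then \eqref{e:1} has a $2\pi$-periodic
solution if
\begin{equation}
\int_0^{2\pi}f_3(t)\,dt+
\biggl|\int_0^{2\pi}e^{it}\bigl(f_1(t)+if_2(t)\bigr)dt\biggr|<0,
\end{equation}
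and all its solutions grow linearly if the left-hand side is strictly
positive.
\end{example}
\begin{proof}
The cone $C$ is self-dual, so \eqref{e:mode} means that $y$ and $y'+Sy$
take values in $C$ and that $\rho\geq0$. The third component of $y'+Sy$
has mean zero, which forces $y'+Sy=0$. Hence $E_T=E=\RR^3$,
$U_t=e^{-tS}$, and $K=-C$. Apply Theorem~\ref{t:2}\ref{t:2ii} and
Corollary~\ref{c:1}.
\end{proof}

\end{document}
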